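# The price of an outlier in model-fitting

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how much outliers can inflate the divergence statistic used to test the fit of an exponential family on a finite alphabet, with no restriction on the true parameter. The worst-case divergence under $\epsilon$-contamination is $\kappa\epsilon\log(1/\epsilon)+O(\epsilon)$, where $1/(\kappa+1)$ is an explicit masking level of the marginal polytope. The same constant gives the worst-case variance. It also gives the smallest threshold that withstands $k$ outliers among $n$ observations, which is $\kappa(k/n)\log(n/k)+O(k/n)$. A decomposable log-linear model with $c$ generators has $\kappa=c-1$. In every non-decomposable model with $r$ levels per variable, a fraction $e^{-\Omega(r^2)}$ of outliers can raise the divergence to $(1-o(1))\log r$. For the model of no three-way interaction, this is asymptotically the largest value that any data can produce.**

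## I. Introduction

Let $Z_1,\dots,Z_n$ be observations from an alphabet $\mathsf Z$ of size $N$, with empirical distribution $\Gamma^n$. The likelihood-ratio test rejects an exponential family $\mathcal E_\pi=\{\pi_\theta:\theta\in\mathbb R^d\}$ when the statistic

$$D(\Gamma^n\|\mathcal E_\pi):=\inf_\theta D(\Gamma^n\|\pi_\theta)$$

exceeds a threshold $\tau$. If a fraction $\epsilon$ of the data are outliers, the statistic generally has a positive limit even though the model is correct for the remaining data.

Unnikrishnan [1] analyzed this effect in Huber's contamination model [2] and proposed to compensate for it by raising $\tau$. For fixed $\theta$ he showed that the limit of the statistic and its asymptotic variance are $O(\epsilon^2)$. His bounds contain the factor $1/\min_z\pi_\theta(z)$, so the resulting thresholds apply only to compact sets of parameters. He asked for bounds without this factor.

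Since the tester does not know $\theta$, the quantity that decides the threshold is

$$\Delta(\epsilon):=\sup_{\theta\in\mathbb R^d,\ \xi\in\mathcal P(\mathsf Z)}D\big((1-\epsilon)\pi_\theta+\epsilon\xi\,\big\|\,\mathcal E_\pi\big).\tag{1}$$

We ask which property of the model determines $\Delta$. The answer is a single number $\kappa$, which depends only on the sufficient statistic. We prove that $\Delta(\epsilon)=\kappa\epsilon\log(1/\epsilon)+O(\epsilon)$ with an explicit error bound, and that one outlier can add $\kappa\log n+O(1)$ to the required threshold for $nD(\Gamma^n\|\mathcal E_\pi)$. We then apply these results to contingency tables.

Maximum-bias curves of estimators for categorical data are studied in [3]. The function $\Delta$ links the mixture index of fit [4] to the divergence neighborhoods of [5], and computing $\Delta(1)$ is Ay's problem of maximizing the divergence from an exponential family [6], [7]. The closest results that we know are the bounds on near-optimal parameters due to Straszak and Vishnoi [8] and Bürgisser et al. [9]. Together with convexity they imply $\Delta(\epsilon)=O(\epsilon\log(1/\epsilon))$, but they give neither the constant nor a matching lower bound. We take from [8] the idea of truncating a log-density, and obtain the exact constant by choosing the truncation through a linear program. The number $1/(\kappa+1)$ is an affine-invariant relative of the facial distance, or pyramidal width, of Frank–Wolfe theory [10], [11].

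Section II defines $\kappa$, Section III states the results, and Section IV concludes. The longer proofs are in the appendix. We write $\mathcal P(F)$ for the distributions supported in $F\subseteq\mathsf Z$, $1_z$ for the unit mass at $z$, and $\langle\mu,f\rangle:=\sum_z\mu(z)f(z)$. Entropy is denoted by $H$ and binary entropy by $h$. Logarithms are natural.

## II. Problem Setup

Let $\pi$ have full support, and let $1,\psi_1,\dots,\psi_d$ be linearly independent functions on $\mathsf Z$, with $d\ge1$. Their span is denoted by $V$. Put

$$\pi_\theta(z):=\pi(z)\exp(\theta^T\psi(z)-\Lambda(\theta)),\qquad \delta:=1/\min_z\pi(z)\ge2,$$

where $\Lambda$ normalizes. The constant $\delta$ depends only on the fixed base distribution, and equals $N$ when $\pi$ is uniform.

If $\mu$ has full support, then $D(\mu\|\pi_\theta)$ has a minimizer $\theta^*$, and $\langle\pi_{\theta^*},\psi\rangle=\langle\mu,\psi\rangle$. When $\mu\notin\mathcal E_\pi$, the asymptotic variance of the statistic under $\mu$ is $\sigma_\mu^2:=\mathsf{Var}_\mu[\log(\mu/\pi_{\theta^*})]$ [1, Thm. III.2].

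Write $\mu\sim\mu'$ if $\langle\mu,v\rangle=\langle\mu',v\rangle$ for all $v\in V$. For such distributions, $D(\mu\|\pi_\theta)-D(\mu'\|\pi_\theta)$ does not depend on $\theta$. Therefore

$$D(\mu\|\mathcal E_\pi)\ge D(\mu\|\pi)-D(\mu'\|\pi)\qquad\text{whenever }\mu\sim\mu'.\tag{2}$$

A set $B\subseteq\mathsf Z$ is *spanning* if no nonzero function in $V$ vanishes on it. A *face* is a nonempty proper subset of $\mathsf Z$ of the form $F=\{v=0\}$, with $v\in V$ and $v\ge0$. For $u\in V$, the distribution on $F$ proportional to $\pi e^u$ belongs to the closure $\overline{\mathcal E}_\pi$, as one sees by normalizing $\pi e^{u-\lambda v}$ and letting $\lambda\to\infty$.

The function $D(\cdot\|\mathcal E_\pi)$ is continuous. It is an infimum of continuous functions, and it is also the minimum of a jointly lower semicontinuous function over the compact set $\overline{\mathcal E}_\pi$. Hence $\pi_\theta$ in (1) may range over $\overline{\mathcal E}_\pi$. The contamination classes are nested, so $\Delta$ is nondecreasing.

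We define the *masking level* $\epsilon_*$ as the smallest $t\in[0,1]$ for which there are a face $F$ and distributions $\beta\in\mathcal P(F)$, $\alpha\in\mathcal P(\mathsf Z\setminus F)$ and $\xi\in\mathcal P(\mathsf Z)$ with

$$(1-t)\beta+t\xi\sim\alpha.\tag{3}$$

At this level of contamination, data from a face can have the same sufficient statistic as data that avoid the face entirely. The minimum exists by compactness, and it is positive. We set

$$T:=1/\epsilon_*,\qquad \kappa:=T-1.$$

## III. Worst-case analysis

We begin with a dual description of $T$. The duality argument is similar to the one used for the facial distance in [11].

**Lemma III.1.** *We have*

$$T=\max\{v(z):\ z\in\mathsf Z,\ v\in V,\ v\ge0,\ \{v\le1\}\text{ is spanning}\}.\tag{4}$$

*For each face, some $v\in V$ vanishes on it and takes values in $[1,T]$ elsewhere. Moreover, there are a face $F_*$, a symbol $z_*\notin F_*$, and distributions $\beta\in\mathcal P(F_*)$ and $\alpha\in\mathcal P(\mathsf Z\setminus F_*)$ such that*

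$$1_{z_*}+\kappa\beta\sim T\alpha.\tag{5}$$

*Proof:* Let $T'\ge1$ be the right side of (4). It is attained because $v$ ranges over a finite union of polytopes.

For a face $F$, the polyhedron $\{v\in V: v=0\text{ on }F,\ v\ge1\text{ off }F\}$ is nonempty and contains no line, so it has a vertex $v$. The symbols whose constraints are tight at $v$ form a spanning set, and hence $v\le T'$. Applying (3) to $v$ gives $tT'\ge1$. Thus $T\le T'$.

If $T'=1$, then $T=1$ and (5) holds with $\alpha=1_{z_*}$ for any face $F_*$ and any $z_*\notin F_*$. Otherwise let $(v,z_*)$ attain $T'$. Then $v$ maximizes $u(z_*)$ over $u\in V$ subject to $u\ge0$ everywhere and $u\le1$ on $\{v\le1\}$. Linear programming duality gives nonnegative measures $a$ on $\{v=1\}$ and $b$ on $F_*:=\{v=0\}$ with $1_{z_*}+b\sim a$. Testing against $v$ and $1$ shows that their masses are $T'$ and $T'-1$. So (3) holds with $t=1/T'$, which proves $T=T'$ and (5). ■

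Our main result is the following theorem.

**Theorem III.2.**

(i) *For every $0<\epsilon\le\epsilon_*$,*

$$\Big|\Delta(\epsilon)-\kappa\,\epsilon\log\frac{\epsilon_*}{\epsilon}\Big|\le\frac{\epsilon}{\epsilon_*}\,(3+\log\delta).\tag{6}$$

(ii) *For every $\mu$ with full support and every $z$,*

$$\pi_{\theta^*}(z)\ge e^{-1}\big(\mu(z)/\delta\big)^{\kappa+1}.\tag{7}$$

*No smaller exponent is valid, whatever the positive constant factor.*

(iii) *With the supremum taken over $\mu=(1-\epsilon)\pi_\theta+\epsilon\xi$ as in (1),*

$$\sup\sigma_\mu^2=(\kappa^2+o(1))\,\epsilon\log^2(1/\epsilon)\qquad\text{as }\epsilon\to0.\qquad\square$$

The lower bounds are obtained with all outliers at the single symbol $z_*$. The next proposition identifies the families for which the leading term vanishes.

**Proposition III.3.** *If the distinct points of $\psi(\mathsf Z)$ are affinely independent, then $\kappa=0$. Otherwise $\kappa\ge1$.* □

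*Remark:* If $d=1$ and $\psi$ takes the values $x_1<\dots<x_J$, then (3) gives

$$\kappa+1=\frac{x_J-x_1}{\min(x_2-x_1,\ x_J-x_{J-1})}.$$

Thus every value $\kappa\ge1$ occurs, and the binomial family with $M$ trials has $\kappa=M-1$.

### A. Thresholds for a finite sample

Suppose that $Z_1,\dots,Z_{n-k}$ are i.i.d. from some $\pi_\theta$, and that the other $k$ observations are arbitrary and may depend on them. Fix $\gamma\in(0,1)$. Let $\tau(n,k)$ be the smallest threshold whose false alarm probability is at most $\gamma$ in all such situations.

**Theorem III.4.** *Let $1\le k<n$ and $k\le\epsilon_*n$. Then*

$$n\tau(n,k)=\kappa\,k\log(n/k)+O(k),\tag{8}$$

*where the implied constant depends only on $\mathcal E_\pi$ and $\gamma$. Explicitly, with $\eta:=2\log(2^{N-1}/\gamma)$,*

$$n\tau(n,k)\le\eta+k\log\Big(1+\frac\eta k\Big)+\kappa k\log\frac{\epsilon_*n}{k}+Tk(3+\log\delta).\qquad\square\tag{9}$$

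### B. Contingency tables

Let $\mathsf Z=\{0,\dots,r-1\}^m$ with $r\ge2$, and let $\pi$ be uniform. A hierarchical log-linear model is specified by *generators* $C_1,\dots,C_c$. These are sets that cover $\{1,\dots,m\}$, none containing another. The space $V$ consists of the sums $\sum_jf_j(z_{C_j})$. The model is *decomposable* if the generators can be ordered so that, for each $j\ge2$, the set $S_j:=C_j\cap(C_1\cup\dots\cup C_{j-1})$ is contained in one earlier generator.

**Theorem III.5.**

(i) *A decomposable model has $\kappa=c-1$ for every $r$, and $\Delta(\epsilon)\le(c-1)h(\epsilon)+\epsilon m\log r$.*

(ii) *Every hierarchical model has $\kappa+1\le(d+1)c^{(d+1)/2}$.*

(iii) *There are absolute constants $a,C,r_0>0$ such that every non-decomposable model with $r\ge r_0$ satisfies*

$$\Delta(e^{-ar^2})\ge\log r-\log\log r-C.\qquad\square\tag{10}$$

Consider the model of no three-way interaction, with generators $\{1,2\},\{1,3\},\{2,3\}$. Every distribution has divergence at most $\log r$ from this model, since the product of its $\{1,2\}$-marginal with a uniform third coordinate lies in $\overline{\mathcal E}_\pi$. Also $d+1\le3r^2$. Parts (ii) and (iii) and the bound (6) therefore give, as $r\to\infty$,

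$$\Delta(e^{-2r^2})\to0,\qquad \Delta(e^{-ar^2})=(1-o(1))\,\Delta(1).$$

So the statistic passes from stability to complete breakdown at contamination levels $e^{-\Theta(d)}$.

Three-way tables are known to have badly conditioned polytopes [12], [13], and our proof uses repeated doubling, a standard source of such examples. Poor conditioning is not enough for (10), which also requires an entropy gap of nearly maximal size.

### C. Consequences of the results

*1) The cost of raising the threshold:* Fix $\epsilon$ and let $n\to\infty$. A threshold above $\Delta(\epsilon)$ has vanishing false alarm probability under every distribution in the contamination class. A threshold below $\Delta(\epsilon)$ has false alarm probability tending to one under some member of the class. A valid fixed threshold therefore misses every alternative with $D(\mu\|\mathcal E_\pi)<\Delta(\epsilon)$. When $\kappa>0$, these alternatives fill a ball with radius of order $\sqrt{\epsilon\log(1/\epsilon)}$ around any fixed $\pi_\theta$.

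*2) Counting outliers:* The mixture index of fit of $\mu$ [4] is the infimum of the contamination levels that explain $\mu$. By (1), this index is at least $\epsilon$ whenever $D(\mu\|\mathcal E_\pi)>\Delta(\epsilon)$. Thus (6) converts the divergence into a lower bound on the fraction of outliers, with the best possible leading constant.

*3) Continuity of maximum entropy:* Let $\pi$ be uniform. The largest entropy compatible with the moments of $\mu$ is $\bar H(\mu):=H(\mu)+D(\mu\|\mathcal E_\pi)$. We show in Appendix B that if $\mu$ and $\mu'$ are at total variation distance $\epsilon\in(0,\epsilon_*]$, then

$$|\bar H(\mu)-\bar H(\mu')|\le T\epsilon\log\frac{eN}{T\epsilon}.\tag{11}$$

The coefficient $T$ of $\epsilon\log(1/\epsilon)$ is optimal for every $\psi$. For the full simplex $T=1$, and (11) is a Fannes-type inequality for $H$.

## IV. Conclusion and future work

The masking level determines the leading term of the worst-case divergence, of the worst-case variance, and of the optimal robust threshold. Raising the threshold is a workable remedy for decomposable models. For the model of no three-way interaction with many levels, even an exponentially small contamination forces the threshold up to nearly the maximum of the statistic.

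We have not determined the term of order $\epsilon$ in $\Delta(\epsilon)$ or the best constant $a$ in (10). We also do not know whether the term $\log\log r$ in (10) is needed.

## Appendix

### A. Three lemmas

**Lemma A.1.** *Let $p\in\mathcal E_\pi$, let $\nu$ be a nonnegative measure, and let $s\in(0,1]$. There is $q=\pi e^{-u}$ with $u\in V$ such that*

$$\sum_zq(z)\le1+s,\qquad\langle\nu,\log q\rangle\ge\langle\nu,\log p\rangle,\qquad q\ge(s/\delta)^\kappa\max(p,s\pi).$$

*In particular $q\ge(s/\delta)^T$.*

*Proof:* Write $p=\pi e^{-w}$ with $w\in V$, and note that $w\ge-\log\delta$. Put $L=\log(1/s)$. Consider the polyhedron of all $u\in V$ with $u=w$ on $\{w<L\}$ and $u\ge L$ elsewhere. It contains $w$, and all its members are at least $-\log\delta$. So $\langle\nu,u\rangle$ attains its minimum at a vertex $u$. This choice gives the second inequality.

We have $q=p$ where $p>s\pi$, and $q\le s\pi$ elsewhere. This gives the first inequality.

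Since $u$ is a vertex, $\{u\le L\}$ is spanning. Applying (4) to $(u+\log\delta)/(L+\log\delta)$ yields $u\le L+\kappa(L+\log\delta)$. Hence $q\ge s\pi(s/\delta)^\kappa$. Since $q=p$ where $p>s\pi$, the third inequality follows. ■

**Lemma A.2.** *Let $0<\epsilon\le\epsilon_*$, $s=T\epsilon$ and $p\in\mathcal E_\pi$. For distributions $\nu$ and $\xi$, put $\mu=(1-\epsilon)\nu+\epsilon\xi$ and $\rho=(1-\epsilon)D(\nu\|p)$. Then*

$$D(\mu\|\mathcal E_\pi)\le\rho+\epsilon\log(1+\rho/\epsilon)+\kappa\epsilon\log(1/s)+s(3+\log\delta).$$

*Proof:* Take $q$ from Lemma A.1. Its normalization belongs to $\mathcal E_\pi$, so $D(\mu\|\mathcal E_\pi)\le\langle\mu,\log(\mu/q)\rangle+s$. The inequality $x\log(1+y/x)\le y$ and the second property of $q$ give

$$(1-\epsilon)\langle\nu,\log(\mu/q)\rangle\le\epsilon+(1-\epsilon)\langle\nu,\log(\nu/q)\rangle\le\epsilon+\rho.$$

Next, $D(\nu\|p)$ is the sum of the nonnegative terms $\nu\log(\nu/p)-\nu+p$, and each term is at least $\nu-(e-1)p$. Hence $\mu\le(e-1)p+\rho+\epsilon$ pointwise. Since $s\pi\ge\epsilon/\delta$ and $\delta\ge2$,

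$$\mu/q\le(\delta/s)^\kappa\big(e-1+\delta(1+\rho/\epsilon)\big)\le2\delta(\delta/s)^\kappa(1+\rho/\epsilon).$$

Use this to bound $\epsilon\langle\xi,\log(\mu/q)\rangle$. The lemma follows on adding the terms, because $\epsilon(1+\log2)+s\le3s$. ■

**Lemma A.3.** *Let $0<s=T\epsilon\le1/(2\delta)$, and let $\nu\in\mathcal P(F_*)$ satisfy $\nu\ge\frac34\pi$ on $F_*$. Then $\mu=(1-\epsilon)\nu+\epsilon1_{z_*}$ satisfies*

$$D(\mu\|\mathcal E_\pi)\ge\kappa\epsilon\log(1/s)-s(2+\log\delta).$$

*Proof:* Since $\epsilon\le1/4$, we have $\mu\ge\pi/2\ge\kappa\epsilon$ on $F_*$. Hence

$$\mu':=(1-\epsilon)\nu-\kappa\epsilon\beta+s\alpha$$

is a distribution, and $\mu'\sim\mu$ by (5). We bound the right side of (2).

On $F_*$ we have $\mu'\le\mu$, so these symbols contribute at least

$$\sum_{F_*}(\mu-\mu')\log(\mu/\pi)\ge-\kappa\epsilon\log2.$$

The other symbols contribute at least

$$\epsilon\log\epsilon-s\log(s\delta)=\kappa\epsilon\log(1/s)-\epsilon\log T-s\log\delta.$$

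Finally, $\kappa\epsilon\log2+\epsilon\log T\le2s$. ■

### B. Proof of Theorem III.2 and of (11)

*Proof of part (i):* The upper bound is Lemma A.2 with $\nu=p$. For $s=T\epsilon\le1/(2\delta)$, the lower bound is Lemma A.3 with $\nu=\pi(\cdot\,|F_*)\in\overline{\mathcal E}_\pi$. For larger $s$ the claimed lower bound is negative. ■

*Proof of part (ii):* Apply Lemma A.1 with $p=\pi_{\theta^*}$, $s=\mu(z)$ and $\nu=\mu-s1_z$. Comparing the optimal fit $p$ with the normalization of $q$ gives

$$0\ge\langle\mu,\log(q/p)\rangle-s\ge s\log\frac{q(z)}{p(z)}-s.$$

Thus $p(z)\ge q(z)/e$, which proves (7).

For sharpness, let $v\in V$ vanish on $F_*$ and take values in $[1,T]$ elsewhere. Take $p\propto\pi e^{-\lambda v}$, with $\lambda\ge0$ so large that $p(\mathsf Z\setminus F_*)\le\epsilon$. Let $\mu=(1-\epsilon)p+\epsilon1_{z_*}$ with $\epsilon\le1/2$. Then

$$\pi_{\theta^*}(\mathsf Z\setminus F_*)\le\langle\pi_{\theta^*},v\rangle=\langle\mu,v\rangle\le2T\epsilon.$$

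On $F_*$ we have $\mu\ge\pi/2$, so (7) bounds $\pi_{\theta^*}$ below there by a constant independent of $\epsilon$. Applying (5) to $u=\log(\pi_{\theta^*}/\pi)\in V$ gives

$$u(z_*)=T\langle\alpha,u\rangle-\kappa\langle\beta,u\rangle\le T\log\epsilon+O(1).\tag{12}$$

Since $\mu(z_*)\ge\epsilon$, the exponent $T$ cannot be lowered. ■

*Proof of part (iii):* Put $L=\log(1/\epsilon)$ and $\ell=\log(\mu/\pi_{\theta^*})$. For the distribution just constructed, (12) gives $\ell(z_*)\ge\kappa L-O(1)$. Also $0\le\langle\mu,\ell\rangle\le\Delta(\epsilon)\to0$. The contribution of $z_*$ to the variance proves the lower bound.

For the upper bound, let $\mu$ be any member of the contamination class. The terms $\phi:=\mu(\ell-1+e^{-\ell})$ are nonnegative and sum to $D(\mu\|\mathcal E_\pi)\le\Delta(\epsilon)$. We use

$$x^2\le(2+x_+)(x-1+e^{-x}),\qquad x_+:=\max(x,0).$$

For $x\le0$ this follows from the exponential series. For $x\ge0$, the right side minus the left vanishes at $0$ and has derivative $1-(1+x)e^{-x}\ge0$.

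By (7), $\ell_+\le\kappa\log(1/\mu)+O(1)$. Hence the symbols with $\ell>0$ and $\mu<\epsilon/L^2$ contribute $O(\epsilon)$ to $\langle\mu,\ell^2\rangle$. At every other symbol, $\mu\ell^2\le(\kappa L+O(\log L))\phi$. Therefore

$$\sigma_\mu^2\le(\kappa L+O(\log L))\,\Delta(\epsilon)+O(\epsilon),$$

and part (i) completes the proof. ■

*Proof of (11):* Here $\delta=N$ and $\bar H(\mu)=\inf_{p\in\mathcal E_\pi}\langle\mu,-\log p\rangle$. Apply Lemma A.1 with $\nu=\min(\mu,\mu')$ and $s=T\epsilon$. Since $\mu'-\nu$ has mass $\epsilon$,

$$\bar H(\mu')\le\langle\mu',-\log q\rangle+s\le\langle\mu,-\log p\rangle+s\log(N/s)+s.$$

Take the infimum over $p$, and then exchange $\mu$ and $\mu'$. For optimality, take $\mu=\pi(\cdot\,|F_*)$ and $\mu'=(1-\epsilon)\mu+\epsilon1_{z_*}$. The entropy increases by $h(\epsilon)-O(\epsilon)$, and Lemma A.3 supplies the remaining $\kappa\epsilon\log(1/\epsilon)-O(\epsilon)$. ■

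### C. Proof of Proposition III.3

*Proof:* If the points of $\psi(\mathsf Z)$ are affinely independent, every spanning set contains a preimage of each point. Then $T=1$ by (4). Otherwise we find a solution of (3) with $t\le1/2$.

Suppose first that the convex hull of $\psi(\mathsf Z)$ is a simplex. Some point of $\psi(\mathsf Z)$ is then a convex combination of at least two vertices with positive weights. One of these vertices has weight $t\le1/2$, and we take $F$ to be the opposite facet.

If the hull is not a simplex, let $S$ be a minimal nonempty set of vertices that is not the vertex set of a face of the polytope. Then $|S|\ge2$, and $S$ omits some vertex. The affine hull of $S$ meets the convex hull of the other vertices, since otherwise a separating hyperplane would expose $S$. Write a common point as $\sum_{x\in S}\lambda_xx$ with $\sum\lambda_x=1$.

Each $S\setminus\{x\}$ is the vertex set of a face. Evaluating a nonnegative affine function that exposes this face at the common point shows that $\lambda_x>0$. Choose $x$ with $\lambda_x\le1/2$, and let $F$ be the face with vertices $S\setminus\{x\}$. ■

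### D. Proof of Theorem III.4

*Proof:* Put $\epsilon=k/n$, and let $\nu$ be the empirical distribution of the first $n-k$ observations. Agrawal [14, Thm. I.3] proved that

$$\mathsf E\exp\big(\lambda(n-k)D(\nu\|\pi_\theta)\big)\le(1-\lambda)^{-(N-1)},\qquad0\le\lambda<1.$$

Taking $\lambda=1/2$ shows that $(n-k)D(\nu\|\pi_\theta)\le\eta$ with probability at least $1-\gamma$. On this event, Lemma A.2 bounds $nD(\Gamma^n\|\mathcal E_\pi)$ by the right side of (9), whatever the outliers are. This proves (9) and the upper bound in (8).

For the lower bound we may assume that $n/k$ exceeds any fixed constant, since $\tau(n,k)\ge0$. In particular, assume $T\epsilon\le1/(2\delta)$. Under $\pi(\cdot\,|F_*)$, the distribution $\nu$ satisfies the hypothesis of Lemma A.3 with probability greater than $\gamma$ once $n-k$ is large enough. For fixed $n$ and $k$, the same holds under every $\pi_\theta$ sufficiently close to $\pi(\cdot\,|F_*)$. Place all the outliers at $z_*$ and apply Lemma A.3. ■

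### E. Proof of Theorem III.5

*Proof of part (i):* Put $U_j=C_1\cup\dots\cup C_j$, and let $X$ have law $\mu$. The fitted distribution of a decomposable model is $\prod_j\mu_{C_j}/\prod_{j\ge2}\mu_{S_j}$ [15]. Therefore

$$D(\mu\|\mathcal E_\pi)=\sum_{j\ge2}I(X_{C_j\setminus S_j};X_{U_{j-1}}\mid X_{S_j}).$$

For $\mu=(1-\epsilon)\pi_\theta+\epsilon\xi$, let $E$ indicate that $X$ was drawn from $\xi$. Conditioning on $E$ lowers each term by at most $h(\epsilon)$. The term vanishes given $E=0$, and it is at most $|C_j\setminus S_j|\log r$ given $E=1$. This proves the bound on $\Delta$, and then (6) gives $\kappa\le c-1$.

Conversely, let $e_U\in\mathsf Z$ be the indicator vector of $U$. Repeated use of the ordering property shows that the intersection of any generator with $U_j$ lies in $U_{j-1}$ or in $C_j$. Hence $f(e_{U_j})+f(e_{S_j})=f(e_{U_{j-1}})+f(e_{C_j})$ for $f\in V$. Summing over $j$ gives

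$$1_{e_{U_c}}+\sum_{j\ge2}1_{e_{S_j}}\sim\sum_{j\ge1}1_{e_{C_j}}.$$

The cells that are not identically $1$ on any generator form a face. This face contains every $e_{S_j}$ and no $e_{C_j}$. So (3) holds with $t=1/c$. ■

*Proof of part (ii):* Represent each cell by the $0$–$1$ vector that records its $c$ marginal cells. These vectors span a space of dimension $d+1$, and every spanning set of cells contains a basis. By Cramer's rule and Hadamard's inequality, the coordinates of any cell in that basis have absolute value at most $c^{(d+1)/2}$. Now apply (4). ■

*Proof of part (iii):* Steps 1–4 treat the model of no three-way interaction. Call a signed measure *balanced* if its three two-way marginals vanish. A function on a set of cells extends to a member of $V$ exactly when it is orthogonal to all balanced measures supported on that set. We construct a balanced measure whose positive part is a slightly contaminated member of $\overline{\mathcal E}_\pi$ and whose negative part has much larger entropy.

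*Step 1: An entropy gap from one outlying cell.* We obtain balanced measures from tilings, in the spirit of Drápal's construction of Latin trades [16]. Let $R$ be a large multiple of $4$, and consider the table $\mathsf A=\{0,\dots,R\}^2\times\{0,\dots,2R\}$. The function $(x_1+x_2-x_3)^2\in V$ exposes the face $P=\{x_3=x_1+x_2\}$. Put $Y_0=(0,0,2R)$.

For an integer square $Q=[x,x+l]\times[y,y+l]\subseteq[0,R]^2$, define

$$\chi(Q,t)=1_{(x,y,t)}+1_{(x+l,y+l,t)}-1_{(x+l,y,t)}-1_{(x,y+l,t)}.$$

Its $\{1,3\}$- and $\{2,3\}$-marginals vanish. Its $\{1,2\}$-marginal is independent of $t$ and is additive over tilings. Write $\chi(Q)=\chi(Q,x+y+l)$. The two negative cells of $\chi(Q)$ lie in $P$. The two positive cells lie outside $P\cup\{Y_0\}$, and each of them determines $Q$.

Put $J=\lceil\log R\rceil$ and $l_0=\lfloor R/(8J)\rfloor$. Choose independent uniform integers $x,y\in[R/4,R/2)$ and $l\in[l_0,2l_0)$. Place a $J\times J$ grid of squares of side $l$ with lower left corner $(x,y)$. The rest of $[0,R]^2$ splits, in a pinwheel pattern, into four rectangles with sides in $[R/4,R]$.

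Kenyon [17] proved that an integer $p\times q$ rectangle with $q\ge p$ can be tiled by at most $q/p+O(\log p)$ integer squares. So $O(\log R)$ further squares complete the grid to a random tiling of $[0,R]^2$. Summing over its tiles, define the balanced measure

$$g_0:=\chi([0,R]^2,2R)-\mathsf E\sum_Q\chi(Q).$$

We have $g_0(Y_0)=1$, $g_0\ge0$ on $P$, and $g_0\le0$ elsewhere. The negative part of $g_0$ has mass $2J^2+O(\log R)$. The grid squares contribute $2J^2\omega$ to it, where $\omega$ is a distribution. For each place in the grid, each positive cell determines $(x,y,l)$. Hence all atoms of $\omega$ are at most $16/(l_0R^2)$, and

$$H(\omega)\ge3\log R-\log\log R-O(1).\tag{13}$$

*Step 2: Repeated doubling.* We now view levels as vertices of a tripartite graph and cells as triangles. Take a triangle $(\mathsf a_i)_{i\in\mathbb Z_3}$ and two hexagons $(\mathsf b_i)_{i\in\mathbb Z_6}$ and $(\mathsf c_i)_{i\in\mathbb Z_6}$. Join $\mathsf b_i$ to $\mathsf a_{i+1}$ and $\mathsf a_{i+2}$, join $\mathsf c_i$ to $\mathsf b_{i+1}$ and $\mathsf b_{i+2}$, and add the three edges among $\mathsf c_0,\mathsf c_2,\mathsf c_4$. Color each vertex by its index modulo $3$. The following table lists all triangles of this graph and assigns weights to them.

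| Weight | Triangles |
|---|---|
| $-2$ | $\mathsf a_0\mathsf a_1\mathsf a_2$ |
| $+1$ | $\mathsf b_i\mathsf a_{i+1}\mathsf a_{i+2}$; $\ \mathsf c_i\mathsf b_{i+1}\mathsf b_{i+2}$; $\ \mathsf c_0\mathsf c_1\mathsf c_2$, $\mathsf c_2\mathsf c_3\mathsf c_4$, $\mathsf c_4\mathsf c_5\mathsf c_0$ |
| $-1$ | $\mathsf b_i\mathsf b_{i+1}\mathsf a_{i+2}$; $\ \mathsf c_i\mathsf c_{i+1}\mathsf b_{i+2}$; $\ \mathsf c_0\mathsf c_2\mathsf c_4$ |

Here $i$ ranges over $\mathbb Z_6$. The weights sum to zero at every edge, so they form a balanced measure. Call $\mathsf a_0\mathsf a_1\mathsf a_2$ the *input* and $\mathsf c_0\mathsf c_1\mathsf c_2$ the *output*. Every edge outside the input lies in exactly two triangles, and all triangles other than the input are connected through such edges.

Form a graph $K$ from copies $K_1,\dots,K_M$ by identifying each output with the next input, respecting colors. Every triangle of $K$ lies in a single copy. Let $Y_{j-1}$ and $Y_j$ be the input and output of $K_j$, and let $g_j$ be its balanced measure. Let $U$ be the set of triangles other than $Y_0,\dots,Y_M$. (The triangle $Y_0$ will be identified with the cell $Y_0$ in Step 4.)

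Given any balanced measure on the triangles of $K$, subtract a multiple of $g_M$ to make it vanish at $Y_M$. By the connectivity just noted, it then vanishes on all triangles of $K_M$ except possibly $Y_{M-1}$. Continuing downward shows that $g_1,\dots,g_M$ span the balanced measures, and that only the zero one vanishes at all of $Y_1,\dots,Y_M$. We draw two conclusions.

(a) Every function on $U\cup\{Y_0\}$ is a sum of edge weights.

(b) The function equal to $2^j$ at $Y_j$ and to $0$ on $U$ is a sum of edge weights, since it is orthogonal to every $g_j$.

*Step 3: Fitting $M=2(W^2-1)$ copies into $O(W)$ levels.* Traverse the points $(i,j,-i-j)$, $0\le i,j<W$, row by row in alternating directions. Between consecutive points insert their coordinatewise maximum. This gives a walk $t_0,\dots,t_M$ in $\mathbb Z^3$ with unit steps and coordinate sums in $\{0,1\}$. It visits no point more than twice.

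Index the three coordinates by colors. Give the vertex of color $i$ in $Y_j$ the *position* $t_j(i)$, and give the other vertices of color $i$ in $K_j$ the position $t_{j-1}(i)$. Each triangle of $K_j$ then has position vector $t_{j-1}$ or $t_j$.

Say that two distinct vertices *conflict* if they lie in copies $K_j$ and $K_{j'}$ with $\|t_j-t_{j'}\|_1\le4$. Each vertex has a bounded number of conflicts. So we can greedily assign labels from a set of bounded size, with different labels on conflicting vertices. Map each vertex to the level (position, label) of the variable given by its color. This maps the triangles of $K$ to cells of a table $\mathsf B$ with $O(W)$ levels per variable.

For a cell $x$ of $\mathsf B$, let $t$ be its position vector and $\Sigma$ the sum of the coordinates of $t$. Define

$$v(x)=\Sigma(\Sigma-1)+\#\{\text{pairs of levels of }x\text{ that are not the image of an edge}\}.$$

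Then $v\in V$, $v\ge0$, and $v$ vanishes on the images of triangles.

Suppose conversely that $v(x)=0$. An edge of $K_j$ that maps to a pair of levels of $x$ lies in a triangle of $K_j$. The position vector of this triangle agrees with $t$ in two coordinates, and both vectors have coordinate sum in $\{0,1\}$. Hence $\|t_j-t\|_1\le2$. Any two distinct endpoints of such edges therefore conflict, so endpoints that map to the same level coincide. Thus exactly one edge maps to each pair of levels of $x$, and these three edges form a triangle.

It follows that the map is injective on edges, and that $\{v=0\}$ is exactly the set of images of triangles. We identify triangles with their images. The functions in (a) and (b) now extend to members of $V$ on $\mathsf B$. Adding a large multiple of $v$ to the function in (b) shows that $U$ is a face of $\mathsf B$.

*Step 4: Joining the tables.* Choose $R$ and $W$ proportional to $r$, so that each table has at most $r/2$ levels per variable. Place $\mathsf A$ and $\mathsf B$ in $\mathsf Z$ so that they share exactly the three levels of $Y_0$. Their union is a face, exposed by the number of pairs of levels that occur in neither table.

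Suppose that $f_{\mathsf A}$ and $f_{\mathsf B}$ are sums of two-variable functions on the two tables and agree at $Y_0$. They then have a common extension in $V$. To obtain it, extend each function by replacing every level foreign to its table with the corresponding level of $Y_0$, add the two extensions, and subtract the common value at $Y_0$.

Apply this to functions that expose $P$ and $U$, scaled to agree at $Y_0$, and add a large multiple of the function that exposes $\mathsf A\cup\mathsf B$. This shows that $F:=P\cup U$ is a face. Every function on $P$ is a function of $(x_1,x_2)$. Together with (a), this shows that every function on $F$ extends to $V$. Hence $\mathcal P(F)\subseteq\overline{\mathcal E}_\pi$.

The measure $g=\sum_{j=0}^M2^{-j}g_j$ is balanced. It vanishes at $Y_0,\dots,Y_{M-1}$ and equals $2^{-M}$ at $Y_M$. Its positive and negative parts have the same mass $2J^2+O(\log r)\ge1$. Normalize them to distributions $\mu^+\sim\mu^-$.

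Then $\mu^+=(1-\epsilon)\beta+\epsilon1_{Y_M}$ for some $\beta\in\mathcal P(F)$ and $\epsilon\le2^{-M}$. Since $|F|=O(r^2)$, we have $H(\mu^+)\le2\log r+O(1)$. On the other hand, $\mu^-\ge(1-O(1/\log r))\,\omega$. Concavity of entropy and (13) give $H(\mu^-)\ge3\log r-\log\log r-O(1)$. By (2),

$$\Delta(2^{-M})\ge H(\mu^-)-H(\mu^+)\ge\log r-\log\log r-O(1).$$

Since $M$ is of order $r^2$, this proves (10) for the three-way model.

*Step 5: Other non-decomposable models.* Join two variables when some generator contains both. A model is decomposable exactly when this graph is chordal and each of its cliques lies in a generator [18]. A non-decomposable model therefore has a set of variables, say $\{1,\dots,b\}$, of one of two kinds. Either it is a chordless cycle with $b\ge4$, or it is a minimal clique contained in no generator, with $b\ge3$.

We lift a three-way random cell $(X_1,X_2,X_3)$ to $\mathsf Z$, setting all variables outside this set to $0$. For a cycle, use $(X_1,X_2,X_3,\dots,X_3)$. For a minimal clique, keep $X_1$ and $X_2$, and choose variables $3,\dots,b$ uniformly subject to their sum being $X_3$ modulo $r$.

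In both cases the lift is affine on distributions and changes entropy by a constant. The marginal on each generator is determined by the original two-way marginals, so the lift preserves $\sim$. The lift of a member of the three-way model is supported on a face or on all of $\mathsf Z$, and its log-density agrees there with a member of $V$. So the lift maps the closed three-way model into $\overline{\mathcal E}_\pi$. Applying (2) to the lifts of $\mu^+$ and $\mu^-$ proves (10). ■

## References

[1] J. Unnikrishnan, "Model-fitting in the presence of outliers," in *Proc. IEEE Int. Symp. Information Theory*, 2011.

[2] P. J. Huber, *Robust Statistics*. New York: Wiley, 1981.

[3] M. Welz, "Robust estimation and inference with categorical data," arXiv:2403.11954.

[4] T. Rudas, C. C. Clogg, and B. G. Lindsay, "A new index of fit based on mixture methods for the analysis of contingency tables," *J. Roy. Statist. Soc. B*, vol. 56, no. 4, pp. 623–639, 1994.

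[5] J. Liu and B. G. Lindsay, "Building and using semiparametric tolerance regions for parametric multinomial models," *Ann. Statist.*, vol. 37, no. 6A, pp. 3644–3659, 2009.

[6] N. Ay, "An information-geometric approach to a theory of pragmatic structuring," *Ann. Probab.*, vol. 30, no. 1, 2002.

[7] J. Rauh, "Finding the maximizers of the information divergence from an exponential family," arXiv:0912.4660.

[8] D. Straszak and N. K. Vishnoi, "Maximum entropy distributions: Bit complexity and stability," in *Proc. Conf. Learning Theory*, 2019. arXiv:1711.02036.

[9] P. Bürgisser, Y. Li, H. Nieuwboer, and M. Walter, "Interior-point methods for unconstrained geometric programming and scaling problems," arXiv:2008.12110.

[10] S. Lacoste-Julien and M. Jaggi, "On the global linear convergence of Frank-Wolfe optimization variants," in *Advances in Neural Information Processing Systems*, 2015.

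[11] J. Peña and D. Rodríguez, "Polytope conditioning and linear convergence of the Frank-Wolfe algorithm," arXiv:1512.06142.

[12] J. A. De Loera and S. Onn, "All linear and integer programs are slim 3-way transportation programs," *SIAM J. Optim.*, vol. 17, no. 3, 2006.

[13] C. Franks and P. Reichenbach, "Barriers for recent methods in geodesic optimization," arXiv:2102.06652.

[14] R. Agrawal, "Finite-sample concentration of the multinomial in relative entropy," *IEEE Trans. Inf. Theory*, 2020. arXiv:1904.02291.

[15] S. L. Lauritzen, *Graphical Models*. Oxford: Clarendon Press, 1996.

[16] A. Drápal, "On a planar construction of quasigroups," *Czechoslovak Math. J.*, vol. 41, 1991.

[17] R. Kenyon, "Tiling a rectangle with the fewest squares," *J. Combin. Theory Ser. A*, vol. 76, no. 2, pp. 272–291, 1996.

[18] C. Beeri, R. Fagin, D. Maier, and M. Yannakakis, "On the desirability of acyclic database schemes," *J. ACM*, vol. 30, no. 3, pp. 479–513, 1983.
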